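# REPEATED MULTIPLIER UPDATES IN THE MASSOR METHOD FOR STABILIZED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** The MASSOR method of Li and Ma updates the multiplier twice in succession. We determine what such repeated updates are worth when the leading block $A$ and the multiplier preconditioner $Q$ are symmetric positive definite, the $(2,2)$ block $C$ is symmetric positive semidefinite, and only spectral bounds are known. We first find the worst-case optimal real parameters of the method. We then consider all linear-span methods that use $k$ solves with $A$ and $ks$ solves with $Q$, in any order fixed in advance. Their minimax relative error in the energy norm is exactly $1/\cosh(k\delta_s)$, where $\delta_s$ is given by an elliptic sine. Chebyshev acceleration of the method with $s$ updates attains this error. The matrices are not assumed to commute.

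**Keywords** Saddle point problem, MASSOR method, optimal parameters, minimax error, elliptic functions.

**MSC(2010)** 65F10, 65F08, 41A50.

## 1. Introduction

We study the linear system

$$\mathscr Au=\begin{pmatrix}A&B\\-B^{\mathrm T}&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}p\\-q\end{pmatrix}=:f,\tag{1.1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$, and $C$ is symmetric positive semidefinite. A nonzero $C$ occurs in stabilized mixed finite elements [18] and in penalty methods. It also appears when some primal unknowns are eliminated from a system with $C=0$.

Put $S=B^{\mathrm T}A^{-1}B$ and $K=S+C$, so that the exact multiplier satisfies $Ky_*=B^{\mathrm T}A^{-1}p-q$. Let $Q$ be SPD. Unless stated otherwise, we assume

$$\mu Q\preceq S\preceq\nu Q,\qquad 0\preceq C\preceq\gamma Q,\qquad 0<\mu<\nu,\quad\gamma>0.\tag{1.2}$$

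For $C=0$, Bai, Parlett and Wang [3] extended the SOR-like method of Golub, Wu and Yuan [8] to the GSOR method

$$\begin{cases}x^{(k+1)}=x^{(k)}+\theta A^{-1}(p-Ax^{(k)}-By^{(k)}),\\ y^{(k+1)}=y^{(k)}+\tau Q^{-1}(B^{\mathrm T}x^{(k+1)}-q).\end{cases}$$

Its optimal convergence factor is $(\sqrt\nu-\sqrt\mu)/(\sqrt\nu+\sqrt\mu)$. Li and Ma [13] obtained the MASSOR method from a forward and a backward sweep with

$$D=\begin{pmatrix}\alpha A&0\\0&Q\end{pmatrix},\quad L=\begin{pmatrix}-A&0\\B^{\mathrm T}&\beta Q\end{pmatrix},\quad U=\begin{pmatrix}\alpha A&-B\\0&(1-\beta)Q\end{pmatrix}.\tag{1.3}$$

The choice $\beta=\frac12$ gives their earlier ASSOR method [12]. The two sweeps meet in two consecutive updates of $y$. For $C=0$ these use the same residual and merge into one. Indeed, symmetric variants with four or five parameters have the same optimal factor as GSOR [14, 19]. For $C\ne0$ the two residuals differ. This leads to our question: *how much does a second, or an $s$th, multiplier update gain, and could any other method make better use of the same solves?*

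Uzawa-type and block triangular iterations with $C\neq0$ are analyzed in [4, 5, 17]. The closest results on separate operation counts concern gradient sliding. For $\gamma\ge\nu$, the algorithms of Lan and Ouyang [11] and Kovalev et al. [10] reach accuracy $\varepsilon$ with $O(\sqrt{\nu/\mu}\log\varepsilon^{-1})$ products with $S$ and $O(\sqrt{\gamma/\mu}\log\varepsilon^{-1})$ products with $C$. They also apply to nonquadratic problems, but these estimates determine the cost only up to constant factors. For a single matrix, the exact optimality of the Chebyshev bound is classical [9, 16].

In this paper we give an exact answer for (1.1)–(1.2). Let $\operatorname{sn}$ be the Jacobi function with modulus $\ell$ and quarter periods $\Lambda,\Lambda'$, and define $v\in(0,\Lambda)$, by

$$\ell^2=\frac{\mu(\nu+\gamma)}{\nu(\mu+\gamma)},\qquad \operatorname{sn}^2v=\frac{\nu}{\nu+\gamma}.\tag{1.4}$$

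Among linear-span methods with $k$ solves with $A$ and $ks$ solves with $Q$ in a prescribed order, the least worst-case relative error of $y$ in the $K$-norm is

$$\frac1{\cosh(k\delta_s)},\qquad \delta_s=2\operatorname{artanh}\Big(\sqrt{\mu/\nu}\,\operatorname{sn}\min\{sv,\Lambda\}\Big).\tag{1.5}$$

For $s=2$ it is attained by the Chebyshev-accelerated MASSOR method. We also show that, without acceleration and as $\mu\to0$, the second update doubles the best worst-case rate and the parameter $\beta$ doubles it again.

Several ingredients have precedents. Polynomials in the cheap part of a split operator are used in leapfrog–Chebyshev time stepping [6]. Lower bounds from chain-like problems are standard in optimization; see, e.g., [2]. The extremal function in Lemma 4.2 is of the type introduced by Zolotarev and Akhiezer [1]. The main new step is to build each link of the chain from the dual of the polynomial preconditioning problem, which makes the upper and lower bounds coincide.

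Section 2 states the method, and Section 3 finds its optimal parameters. Section 4 proves (1.5). Sections 5 and 6 contain examples and conclusions.

## 2. The MASSOR method with a stabilization block

We keep the matrices (1.3) and write the sweeps as residual corrections:

$$u^{(k+\frac12)}=u^{(k)}+\omega(D-\omega L)^{-1}(f-\mathscr Au^{(k)}),$$
$$u^{(k+1)}=u^{(k+\frac12)}+\omega(D-\omega U)^{-1}(f-\mathscr Au^{(k+\frac12)}).$$

For $C=0$ this is the method of [13]. In components,

$$\begin{cases}
x^{(k+\frac12)}=x^{(k)}+\theta_1A^{-1}(p-Ax^{(k)}-By^{(k)}),\\
y^{(k+\frac12)}=y^{(k)}+\tau_1Q^{-1}(B^{\mathrm T}x^{(k+\frac12)}-Cy^{(k)}-q),\\
y^{(k+1)}=y^{(k+\frac12)}+\tau_2Q^{-1}(B^{\mathrm T}x^{(k+\frac12)}-Cy^{(k+\frac12)}-q),\\
x^{(k+1)}=x^{(k+\frac12)}+\theta_2A^{-1}(p-Ax^{(k+\frac12)}-By^{(k+1)}),
\end{cases}\tag{2.1}$$

where

$$\theta_1=\frac{\omega}{\alpha+\omega},\quad\theta_2=\frac{\omega}{\alpha(1-\omega)},\quad\tau_1=\frac{\omega}{1-\beta\omega},\quad\tau_2=\frac{\omega}{1-\omega+\beta\omega}.$$

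The parameters are real, and all denominators are assumed nonzero. The two middle lines combine into

$$y^{(k+1)}=y^{(k)}+G(B^{\mathrm T}x^{(k+\frac12)}-Cy^{(k)}-q),\qquad G=g(Q^{-1}C)Q^{-1},\tag{2.2}$$

with $g(t)=\tau_1+\tau_2-\tau_1\tau_2t$. This suggests the following extension.

**The method with $s$ updates.** Choose real $\theta_1,\theta_2$ and a real polynomial $g$ of degree less than $s$. In each iteration perform the first line of (2.1), then (2.2), then the last line of (2.1).

By Horner's rule, (2.2) costs $s$ solves with $Q$. We write $h=(1-\theta_1)(1-\theta_2)$. The MASSOR method realizes given values $h\in[0,1)$ and $g(t)=\tau(1-t/\Gamma)$, with $\tau>0$, $\tau\Gamma\ge4$ and $\Gamma\ne1$, through

$$\omega=\frac2{1+\Gamma},\qquad\alpha=\frac{\omega(1+h-h\omega)}{(1-\omega)(1-h)},\qquad\beta=\frac12\pm\sqrt{\frac{\Gamma^2}4-\frac\Gamma\tau}.\tag{2.3}$$

Indeed, these values give $1/\tau_1+1/\tau_2=\Gamma$ and $1/(\tau_1\tau_2)=\Gamma/\tau$, and the formula for $\alpha$ solves the equation for $h$. The exception $\Gamma=1$ is removed by multiplying $Q$ by a constant.

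In all proofs we take $Q=I$, which amounts to using $Q^{1/2}y$ as the unknown.

## 3. Convergence and optimal parameters

The *worst-case factor* of a method is the supremum of the spectral radius of its iteration matrix over all problems satisfying (1.2).

**Lemma 3.1.** *Let $0<r<1$. If the method with $s$ updates has worst-case factor at most $r$, then*

$$\frac{1-r}{t+(1+r)\mu}\le g(t)\le\frac{1+r}{t+(1-r)\nu}\qquad(0\le t\le\gamma).\tag{3.1}$$

*Conversely, if (3.1) holds and $h=r^2$, then the worst-case factor is at most $r$.*

**Proof.** A cyclic permutation of the three factors of the iteration matrix shows that it has the same eigenvalues as

$$\begin{pmatrix}I&0\\GB^{\mathrm T}&I-GC\end{pmatrix}\begin{pmatrix}hI&-(1-h)A^{-1}B\\0&I\end{pmatrix}.\tag{3.2}$$

For the scalar problem $A=1$, $B=\sqrt\sigma$, $C=t$, the characteristic polynomial is

$$\chi(\lambda)=(\lambda-h)(\lambda-1+tg(t))+\lambda(1-h)\sigma g(t).$$

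Suppose its roots always lie in $|\lambda|\le r$. Taking $t=0$ gives $|h|\le r^2$. The inequalities $\chi(r)\ge0$ at $\sigma=\mu$ and $\chi(-r)\ge0$ at $\sigma=\nu$ give

$$\frac{1-r}{t+\frac{r(1-h)}{r-h}\mu}\le g(t)\le\frac{1+r}{t+\frac{r(1-h)}{r+h}\nu}.$$

Since $|h|\le r^2$, we have $\frac{r(1-h)}{r-h}\le1+r$ and $\frac{r(1-h)}{r+h}\ge1-r$. This proves (3.1).

Conversely, assume (3.1) and $h=r^2$. Then $G\succ0$. Let $\lambda\ne h$ be an eigenvalue of (3.2) with eigenvector $(x,y)$. Then $y\ne0$, and we take $y^*y=1$. Put $w=y^*G^{-1}y$, $c=y^*Cy$ and $\sigma=y^*Sy$. Eliminating $x$ shows that $\lambda$ is a root of

$$\psi(\lambda)=(\lambda-r^2)\big((\lambda-1)w+c\big)+\lambda(1-r^2)\sigma.$$

By (3.1) and $\mu\le\sigma\le\nu$,

$$\psi(r)=r(1-r)\big[c+(1+r)\sigma-(1-r)w\big]\ge0,$$
$$\psi(-r)=r(1+r)\big[(1+r)w-c-(1-r)\sigma\big]\ge0.$$

The product of the roots is $r^2(1-c/w)\le r^2$, which settles the case of nonreal roots. A real root greater than $r$ would force the other root to be at least $r$, contradicting the bound on the product. A root less than $-r$ is excluded in the same way. □

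**Theorem 3.1.** *For $0<r<1$ put*

$$\tau(r)=\frac{1-r}{(1+r)\mu},\qquad\Gamma(r)=\max\Big\{\gamma+(1+r)\mu,\ \frac4{\tau(r)}\Big\},$$

*and let $r_*$ be the least $r$ such that*

$$\max_{0\le t\le\gamma}\ \tau(r)\Big(1-\frac t{\Gamma(r)}\Big)\big(t+(1-r)\nu\big)\le1+r.\tag{3.3}$$

*For all real parameters, the worst-case factor of the MASSOR method is at least $r_*$. If $Q$ is scaled so that $\Gamma(r_*)\ne1$, equality holds for the parameters (2.3) with $h=r_*^2$, $\tau=\tau(r_*)$ and $\Gamma=\Gamma(r_*)$.*

**Proof.** Condition (3.3) is closed, fails near $r=0$ and holds near $r=1$, so $r_*$ exists. The lower curve in (3.1) is convex, and its chord over $[0,\gamma]$ is

$$\tau(r)\Big(1-\frac t{\gamma+(1+r)\mu}\Big).$$

Hence (3.3) implies (3.1) for $g(t)=\tau(r)(1-t/\Gamma(r))$, and Lemma 3.1 gives the upper bound.

Now let some real parameters have worst-case factor at most $r<1$. Then $g$ satisfies (3.1). Being linear, it lies above the chord. This proves (3.3) when $\Gamma(r)=\gamma+(1+r)\mu$.

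Otherwise $\Gamma(r)=4/\tau(r)>\gamma$. Put $\eta=\tau(r)/g(0)\in(0,1]$. Since $\tau_1\tau_2\le g(0)^2/4$, we have $g(\eta t)\ge g(0)(1-t/\Gamma(r))>0$ for $t\in[0,\gamma]$. Therefore

$$1+r\ge g(\eta t)\big(\eta t+(1-r)\nu\big)\ge\tau(r)\Big(1-\frac t{\Gamma(r)}\Big)\big(t+(1-r)\nu\big).$$

In both cases $r\ge r_*$. □

**Corollary 3.1.** *Fix $\nu$ and $\gamma>0$, and let $\mu\to0$. The infimum of the worst-case factor is $1-(c+o(1))\mu/\gamma$, where $c=4$ for the method with one update, $c=8$ for MASSOR with $\beta=\frac12$, and $c=16$ for MASSOR with $\beta$ free.*

**Proof.** From (3.1) we get $1-r\le2\mu g(0)$, and also

$$g(t)>0,\qquad tg(t)<2\qquad(0\le t\le\gamma).\tag{3.4}$$

For constant $g$ this gives $g(0)<2/\gamma$. For $\beta=\frac12$ we have $g(t)=\tau(1-\tau t/4)$, so $g(0)<4/\gamma$. For any linear $g$ we have $g(0)<2g(\gamma/2)<8/\gamma$.

Each of these bounds is approached by polynomials of the corresponding family that satisfy (3.4). In the last case take $\Gamma>\gamma$ close to $\gamma$ and $\tau\Gamma<8$ close to $8$. The value $\Gamma=1$ can always be avoided.

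Fix such a polynomial and define $r$ by $\tau(r)=g(0)$, so that $1-r\sim2\mu g(0)$. For small $\mu$, the upper inequality in (3.1) follows from (3.4). The lower inequality holds at both endpoints, and hence on $[0,\gamma]$ by convexity. Lemma 3.1 completes the proof. □

## 4. Optimality among linear-span methods

We first specify the competing methods. Starting from the zero subspaces $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^n$, a method performs steps of two kinds:

$$\mathsf A:\ \ \mathcal X\leftarrow\mathcal X+A^{-1}(\mathbb Rp+B\mathcal Y),\qquad\mathsf Q:\ \ \mathcal Y\leftarrow\mathcal Y+Q^{-1}(\mathbb Rq+B^{\mathrm T}\mathcal X+C\mathcal Y).$$

The order of the steps is a word $\mathsf w$ fixed in advance. The output may be any vector of the final space $\mathcal Y$, so the coefficients may depend on the data in any way and storage is unlimited. The model contains the iterations above, started at zero. It also contains Krylov methods with block diagonal or block triangular preconditioners whose diagonal blocks are multiples of $A$ and $Q$. It does not allow solves with other matrices, such as $C+\nu Q$.

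For a given class of problems, define

$$E(\mathsf w)=\sup\ \min_{y\in\mathcal Y}\frac{\|y-y_*\|_K}{\|y_*\|_K},$$

where the supremum is over all problems of the class, of any size, with $y_*\ne0$. If $x=A^{-1}(p-By)$, then $\|y-y_*\|_K^2=\|x-x_*\|_A^2+(y-y_*)^{\mathrm T}C(y-y_*)$.

It is useful to allow more general classes than (1.2). Let $\Omega\subset[0,\infty)^2\setminus\{(0,0)\}$ be nonempty, compact and convex. Call a symmetric pair $(S,C)$ *admissible* if

$$(y^{\mathrm T}Sy,\ y^{\mathrm T}Cy)\in\Omega\quad\text{whenever }y^{\mathrm T}Qy=1.$$

Admissibility is preserved by direct sums and by compression to subspaces. Condition (1.2) corresponds to $\Omega=[\mu,\nu]\times[0,\gamma]$.

With $Q=I$, let $\kappa_s=\kappa_s(\Omega)$ be the infimum of those $\kappa$ for which a real polynomial $g$ of degree less than $s$ satisfies

$$K^{-1}\preceq g(C)\preceq\kappa K^{-1}\quad\text{for all admissible }(S,C).\tag{4.1}$$

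Constant polynomials show that $\kappa_s$ is finite. Define $\delta_s\in(0,\infty]$ by

$$\cosh\delta_s=\frac{\kappa_s+1}{\kappa_s-1},\qquad\text{that is,}\qquad\delta_s=2\operatorname{artanh}\kappa_s^{-1/2}.$$

We need two lemmas. The first describes $\kappa_s$ by duality, and the second evaluates it.

**Lemma 4.1.** *For every $s\ge1$ there are admissible pairs $(S_\pm,C_\pm)$ and unit vectors $e_\pm$ such that*

$$e_+^{\mathrm T}C_+^je_+=e_-^{\mathrm T}C_-^je_-\quad(0\le j<s),\qquad z_+=\kappa_sz_-,$$

*where $z_\pm=e_\pm^{\mathrm T}(S_\pm+C_\pm)^{-1}e_\pm$.*

**Proof.** Let $\mathcal Z\subset\mathbb R\times\mathbb R^{s-1}$ consist of the points

$$(z,\mathbf c)=\big(e^{\mathrm T}K^{-1}e,\ (e^{\mathrm T}C^je)_{j=1}^{s-1}\big),$$

with $(S,C)$ admissible and $\|e\|=1$. Direct sums show that $\mathcal Z$ is convex. Compression to $\operatorname{span}\{e,Ce,\dots,C^{s-1}e,K^{-1}e\}$ leaves $(z,\mathbf c)$ unchanged. Thus matrices of order at most $s+1$ suffice, and $\mathcal Z$ is compact.

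Let $0<\kappa<\kappa_s$. Suppose the compact convex set

$$\{(z-\kappa z',\ \mathbf c-\mathbf c'):\ (z,\mathbf c),(z',\mathbf c')\in\mathcal Z\}$$

misses the ray $[0,\infty)\times\{0\}$. Then some linear functional is negative on this set and nonnegative on the ray. Its first coefficient is nonnegative, and it is nonzero because the set contains points with second component zero. Hence, for some vector $\mathbf g$,

$$z-\mathbf g\cdot\mathbf c<\kappa z'-\mathbf g\cdot\mathbf c'\quad\text{on }\mathcal Z\times\mathcal Z.$$

Choose $g_0$ between the maximum of the left side and the minimum of the right side. Then $z\le g_0+\mathbf g\cdot\mathbf c\le\kappa z$ on $\mathcal Z$. This is (4.1), contrary to $\kappa<\kappa_s$.

So the set meets the ray. Letting $\kappa\uparrow\kappa_s$ and using compactness, we obtain $(z_\pm,\mathbf c)\in\mathcal Z$ with $z_+\ge\kappa_sz_-$. Conversely, whenever (4.1) holds,

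$$z_+\le e_+^{\mathrm T}g(C_+)e_+=e_-^{\mathrm T}g(C_-)e_-\le\kappa z_-.$$

Therefore $z_+=\kappa_sz_-$. □

**Lemma 4.2.** *For the class (1.2), the infimum defining $\kappa_s$ is attained, and*

$$\kappa_s=\frac{\nu}{\mu\operatorname{sn}^2\min\{sv,\Lambda\}}.\tag{4.2}$$

**Proof.** We have $(C+\nu I)^{-1}\preceq K^{-1}\preceq(C+\mu I)^{-1}$. Together with the scalar problems, this shows that (4.1) is equivalent to

$$\frac1{t+\mu}\le g(t)\le\frac\kappa{t+\nu}\qquad(0\le t\le\gamma).\tag{4.3}$$

The infimum is attained by compactness. Moreover, $\kappa_s\ge\nu/\mu$, and $\kappa_s$ is nondecreasing in $\gamma$.

Suppose first that $sv<\Lambda$. Put $J_-=[-\nu,-\mu]$ and $J_+=[0,\gamma]$, and let $\mathcal D$ be the complement of $J_-\cup J_+$ in the Riemann sphere. The relation

$$\frac{\nu(t+\mu)}{\mu(t+\nu)}=\operatorname{sn}^2\zeta$$

maps the upper half-plane conformally onto the rectangle $0<\operatorname{Re}\zeta<\Lambda$, $0<\operatorname{Im}\zeta<\Lambda'$. It sends $J_-$ to the left side and $J_+$ to the right side. Hence the harmonic measure of $J_-$ in $\mathcal D$ is $\varpi(t)=1-\operatorname{Re}\zeta/\Lambda$. By (1.4),

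$$\operatorname{sn}^2(\Lambda-v+i\Lambda')=\frac{\operatorname{dn}^2v}{\ell^2\operatorname{cn}^2v}=\frac\nu\mu,$$

so $\varpi(\infty)=v/\Lambda$. Let $t_0\in(-\mu,0)$ correspond to $\zeta=sv$. Then

$$s\varpi(\infty)+\varpi(t_0)=1,\qquad\kappa:=\frac{t_0+\nu}{t_0+\mu}=\frac\nu{\mu\operatorname{sn}^2(sv)}.\tag{4.4}$$

Let $\mathcal G$ be the Green function of $\mathcal D$, and put $W=s\mathcal G(\cdot,\infty)+\mathcal G(\cdot,t_0)$. The period of the harmonic conjugate of $\mathcal G(\cdot,t)$ around a boundary component is $2\pi$ times the harmonic measure of that component at $t$ [15, Chapter I]. By (4.4), the conjugate $\widetilde W$ has period $2\pi$ around $J_-$ and $2\pi s$ around $J_+$.

Thus $\Phi=e^{W+i\widetilde W}$ is single-valued and has no zeros in $\mathcal D$. It has a simple pole at $t_0$, a pole of order $s$ at infinity, and modulus one on both banks of each slit. By symmetry we may normalize $\Phi$ to be positive on $(-\mu,t_0)$, and then $\Phi(\bar t)=\overline{\Phi(t)}$.

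The function $R=(\Phi+\Phi^{-1})/2$ takes equal values on opposite banks. It therefore extends to a real rational function with the same poles as $\Phi$, and $|R|\le1$ on $J_-\cup J_+$. At the endpoints of the slits $\Phi=\pm1$, with $\Phi(-\mu)=1$. The argument of $\Phi$ changes by $\pi$ along the upper bank of $J_-$ and by $s\pi$ along that of $J_+$. Consequently $R(-\mu)=1$, $R(-\nu)=-1$, and $R$ takes the values $\pm1$ alternately at $s+1$ points of $J_+$.

Define

$$g(t)=\frac{1-R(t)}2\cdot\frac1{t+\mu}+\frac{1+R(t)}2\cdot\frac\kappa{t+\nu}.$$

The singularities at $-\mu$ and $-\nu$ are removable, and so is the one at $t_0$, by (4.4). Since $g(t)=O(t^{s-1})$ at infinity, $g$ is a polynomial of degree less than $s$. It satisfies (4.3) and touches the two bounds alternately at $s+1$ points.

If $\tilde g$ satisfied (4.3) with a smaller constant, then $(1+\varepsilon)\tilde g$ would lie strictly between the present bounds for small $\varepsilon>0$. The difference $(1+\varepsilon)\tilde g-g$ would change sign $s$ times, which its degree forbids. Hence $\kappa_s=\kappa$.

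Finally, suppose $sv\ge\Lambda$. The ratio $v/\Lambda$ is continuous in $\gamma$ and tends to zero as $\gamma\to\infty$. So there is a largest $\gamma_*\ge\gamma$ at which $sv=\Lambda$. By the first case, $\kappa_s\to\nu/\mu$ as the right endpoint of $J_+$ decreases to $\gamma_*$. Monotonicity gives $\kappa_s=\nu/\mu$ at $\gamma$. □

We can now prove the main results.

**Theorem 4.1.** *For every set $\Omega$ as above and all integers $s_1,\dots,s_k\ge1$,*

$$E(\mathsf A\mathsf Q^{s_1}\cdots\mathsf A\mathsf Q^{s_k})\ge\frac1{\cosh(\delta_{s_1}+\dots+\delta_{s_k})}.\tag{4.5}$$

*Equality holds if $s_1=\dots=s_k$. For the class (1.2), the bound already holds on the problems with $q=0$.*

**Proof.** *Upper bound.* Let all $s_i=s$, and let $g,\kappa$ satisfy (4.1). Then $GK$ is self-adjoint in the $K$-inner product, with spectrum in $[1,\kappa]$. Apply Chebyshev acceleration [7], starting at zero, to

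$$y\leftarrow y+G\big(B^{\mathrm T}A^{-1}(p-By)-Cy-q\big).\tag{4.6}$$

Each iteration uses the steps $\mathsf A\mathsf Q^s$. After $k$ iterations the relative error is at most $1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$, where $T_k$ is the Chebyshev polynomial. Letting $\kappa\downarrow\kappa_s$ gives $1/\cosh(k\delta_s)$.

*Construction of a hard problem.* We may assume that $\Delta=\sum_i\delta_{s_i}$ is finite. For each $i$, apply Lemma 4.1 with $s=s_i$. On the direct sum $\mathcal E_i$ of the two resulting spaces, set

$$S_i=S_+\oplus S_-,\quad C_i=C_+\oplus C_-,\quad a_i=\frac{(e_+,e_-)}{(4z_+z_-)^{1/4}},\quad b_i=\frac{(e_+,-e_-)}{(4z_+z_-)^{1/4}}.$$

With $K_i=S_i+C_i$, the lemma gives

$$b_i^{\mathrm T}C_i^ja_i=0\qquad(0\le j<s_i),\tag{4.7}$$

$$a_i^{\mathrm T}K_i^{-1}a_i=b_i^{\mathrm T}K_i^{-1}b_i=\coth\delta_{s_i},\qquad a_i^{\mathrm T}K_i^{-1}b_i=\frac1{\sinh\delta_{s_i}}.\tag{4.8}$$

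Regard all these vectors as elements of $\mathcal E_1\oplus\dots\oplus\mathcal E_k$. Let $\mathcal V$ be the orthogonal complement of the vectors $d_i=b_i-a_{i+1}$, $1\le i<k$, and let $P$ be the orthogonal projector onto $\mathcal V$. By (4.7) with $j=0$, the $d_i$ are mutually orthogonal and $a_1,b_k\in\mathcal V$.

Let $S$ and $C$ be the compressions of $\bigoplus S_i$ and $\bigoplus C_i$ to $\mathcal V$. They form an admissible pair. On $\mathcal V$ take $A=Q=I$, $B=S^{1/2}$, $p=0$ and $q=-a_1$. For the class (1.2) we may instead take $p=S^{-1/2}a_1$ and $q=0$. In either case $Ky_*=a_1$.

*The reachable space.* For $1\le j\le s_i$ put

$$\mathcal F_{i,j}=\mathcal E_1\oplus\dots\oplus\mathcal E_{i-1}\oplus\operatorname{span}\{a_i,C_ia_i,\dots,C_i^{j-1}a_i\}.$$

This space contains $d_1,\dots,d_{i-1}$, and by (4.7) it is orthogonal to $d_i,\dots,d_{k-1}$. Hence it is invariant under $P$.

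We claim that $\mathcal Y\subset\mathcal F_{i,j}$ after the $i$th $\mathsf A$-step and $j$ further $\mathsf Q$-steps. By induction, $\mathcal Y\subset\mathcal E_1\oplus\dots\oplus\mathcal E_{i-1}$ at the $i$th $\mathsf A$-step. Just after that step,

$$\mathbb Rq+B^{\mathrm T}\mathcal X\subset\mathbb Ra_1+S\mathcal Y\subset\mathcal F_{i,1},\qquad C\mathcal Y\subset\mathcal F_{i,1}.$$

This proves the claim for $j=1$. For $j<s_i$ we have $C(\mathcal F_{i,j}\cap\mathcal V)\subset P\mathcal F_{i,j+1}\subset\mathcal F_{i,j+1}$, which completes the induction. By (4.7), every possible output satisfies

$$b_k^{\mathrm T}y=0.\tag{4.9}$$

*The error.* Inverting the Gram matrix (4.8), we see that the minimum of $y_i^{\mathrm T}K_iy_i$ subject to $a_i^{\mathrm T}y_i=\xi$ and $b_i^{\mathrm T}y_i=\xi'$ equals $F_{\delta_{s_i}}(\xi,\xi')$, where

$$F_\delta(\xi,\xi')=\frac{(\xi^2+\xi'^2)\cosh\delta-2\xi\xi'}{\sinh\delta}.$$

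This is also the minimum of $\int_0^\delta(\varphi'^2+\varphi^2)$ over functions with $\varphi(0)=\xi$ and $\varphi(\delta)=\xi'$. Joining two intervals therefore gives

$$\min_{\xi'}\big[F_\delta(\xi,\xi')+F_{\delta'}(\xi',\xi'')\big]=F_{\delta+\delta'}(\xi,\xi'').$$

The space $\mathcal V$ is defined by the matching conditions $b_i^{\mathrm T}y_i=a_{i+1}^{\mathrm T}y_{i+1}$. So the minimum of $y^{\mathrm T}Ky$ over $y\in\mathcal V$ with $a_1^{\mathrm T}y=\xi$ and $b_k^{\mathrm T}y=\xi'$ is $F_\Delta(\xi,\xi')$. It follows that

$$\|y_*\|_K^2=\max_{\xi,\xi'}\big[2\xi-F_\Delta(\xi,\xi')\big]=\coth\Delta.$$

If $y$ satisfies (4.9), then

$$\|y-y_*\|_K^2\ge\coth\Delta+\min_\xi\big[F_\Delta(\xi,0)-2\xi\big]=\coth\Delta-\tanh\Delta.$$

Dividing by $\coth\Delta$ gives $1/\cosh^2\Delta$, which proves (4.5). □

Let $E(k,N)$ be the minimum of $E(\mathsf w)$ over all words with $k$ letters $\mathsf A$ and $N$ letters $\mathsf Q$.

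**Theorem 4.2.** *Consider the class (1.2), and let $\delta_s$ be given by (1.4)–(1.5). For all integers $k,s\ge1$,*

$$E(k,ks)=\frac1{\cosh(k\delta_s)}.$$

*This value is attained by Chebyshev acceleration of (4.6) with an optimal polynomial from Lemma 4.2. If $N=ks+j$ with $0<j<k$, and $\Delta=(k-j)\delta_s+j\delta_{s+1}$, then*

$$\frac1{\cosh\Delta}\le E(k,N)\le\frac2{\cosh\Delta}.$$

**Proof.** By Lemma 4.2, $\delta_s=\phi(\min\{sv,\Lambda\})$, where $\phi(\zeta)=2\operatorname{artanh}(\sqrt{\mu/\nu}\operatorname{sn}\zeta)$. On $[0,\Lambda]$ we have $\phi'\ge0$ and

$$\phi'(\zeta)^2=\frac{4\mu}\nu\cdot\frac{1-\xi}{1-\xi\mu/\nu}\cdot\frac{1-\ell^2\xi}{1-\xi\mu/\nu},\qquad\xi=\operatorname{sn}^2\zeta.$$

The last two factors decrease in $\xi$, because $\mu/\nu<\ell^2<1$. Thus the sequence $\delta_0=0,\delta_1,\delta_2,\dots$ is nondecreasing and concave.

Write an arbitrary word as $\mathsf Q^{s_0}\mathsf A\mathsf Q^{s_1}\cdots\mathsf A\mathsf Q^{s_k}$ with $s_i\ge0$. If $q=0$, the first $s_0$ steps do nothing. An $\mathsf A$-step that is not immediately followed by a $\mathsf Q$-step can be deleted without changing the final $\mathcal Y$. Hence Theorem 4.1 bounds the error below by $1/\cosh\sum_{i=1}^k\delta_{s_i}$. (If this sum is zero, then $\mathcal Y=\{0\}$ and the error is one.) Concavity and monotonicity give

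$$\sum_{i=1}^k\delta_{s_i}\le(k-j)\delta_s+j\delta_{s+1}\qquad(0\le j<k).$$

This proves both lower bounds.

For $j=0$ the upper bound is in Theorem 4.1. For $j>0$, run $k-j$ accelerated iterations with $s$ updates, then restart and run $j$ iterations with $s+1$ updates. The two error bounds multiply, and $\cosh(a+b)\le2\cosh a\cosh b$. □

**Corollary 4.1.** *Assume (1.2), with $Q$ scaled so that $\gamma+\mu\ne1$. Start the MASSOR method at $y^{(0)}=0$, $x^{(0)}=A^{-1}p$, with*

$$\omega=\frac2{1+\gamma+\mu},\qquad\alpha=\frac\omega{1-\omega},\qquad\beta=\frac12.$$

*Then Chebyshev acceleration of its multiplier iterates attains $E(k,2k)$ for every $k$, and*

$$\kappa_2=\begin{cases}\nu/\mu,&\gamma\le\nu-\mu,\\[1mm]\dfrac{(\gamma+\mu+\nu)^2}{4\mu(\gamma+\mu)},&\gamma\ge\nu-\mu.\end{cases}$$

**Proof.** The least linear function above $1/(t+\mu)$ on $[0,\gamma]$ is the chord $g(t)=\mu^{-1}(1-t/(\gamma+\mu))$. Maximizing $(t+\nu)g(t)$ gives $\kappa_2$.

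The stated parameters produce a positive multiple of this chord, and Chebyshev acceleration is unaffected by the multiple once its interval is rescaled. They also give $\theta_2=1$. Thus $x^{(k)}=A^{-1}(p-By^{(k)})$ throughout, the first line of (2.1) can be omitted, and the iteration is (4.6). □

For discretizations that are not inf-sup stable, only $S+C$ is bounded below. We therefore also consider

$$S\preceq\nu Q,\qquad0\preceq C\preceq\gamma Q,\qquad S+C\succeq\mu Q,\tag{4.10}$$

where $B$ may be rank deficient. Theorem 4.1 applies to this class.

**Corollary 4.2.** *Fix $\nu,\gamma,s$, and put $\vartheta=\arctan\sqrt{\nu/\gamma}$. For each of the classes (1.2) and (4.10), the exponent in $E((\mathsf A\mathsf Q^s)^k)=1/\cosh(k\delta_s)$ satisfies*

$$\delta_s\sim2\sqrt{\mu/\nu}\,\sin\min\{s\vartheta,\pi/2\}\qquad(\mu\to0).$$

**Proof.** For (1.2), we have $\ell\to0$, $v\to\vartheta$ and $\Lambda\to\pi/2$, so the claim follows from (4.2).

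Write $\kappa_s(\mu)$ for the value (4.2), and $\hat\kappa_s(\mu)$ for that of the larger class (4.10). Let $0<\mu'<\nu$. Under (4.10),

$$C+\mu'I\preceq(1+\mu'/\mu)K,\qquad K\preceq C+\nu I.$$

Using $(1+\mu'/\mu)$ times the optimal polynomial for $(\mu',\nu,\gamma)$ in (4.1), we obtain

$$\mu\kappa_s(\mu)\le\mu\hat\kappa_s(\mu)\le(\mu+\mu')\kappa_s(\mu').$$

Let $\mu\to0$ and then $\mu'\to0$. □

**Remark 4.1.** For $C=0$ we have $\kappa_s=\nu/\mu$ for all $s$, so repeated updates gain nothing and Theorem 4.1 gives the classical Chebyshev bound. Under (1.2), that same bound is attainable with $s$ solves with $Q$ per solve with $A$ if and only if $s\ge\Lambda/v$. One update never suffices, and two suffice exactly when $\gamma\le\nu-\mu$. As $\mu\to0$ the threshold tends to $\pi/(2\vartheta)$, which is asymptotic to $\frac\pi2\sqrt{\gamma/\nu}$ for large $\gamma/\nu$.

## 5. Numerical examples

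The values below are evaluated from the formulas above and are not results of computer runs.

**Example 5.1.** Let $\mu=1$, $\nu=4$ and $\gamma=15$, so that $\ell^2=19/64$ and $\operatorname{sn}^2v=4/19$. Without acceleration, the optimal worst-case factor is about $0.80$ with one update and about $0.54$ for MASSOR. Table 1 describes the accelerated methods. Here IT is the least $k$ with $E(k,ks)\le10^{-9}$.

**Table 1.** Optimal accelerated methods for Example 5.1.

| $s$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| $\kappa_s$ | 19 | 25/4 | 1216/289 | 4 |
| $e^{-\delta_s}$ | 0.627 | 0.429 | 0.345 | 0.333 |
| IT | 46 | 26 | 21 | 20 |

The entry for $s=3$ can be checked without elliptic functions. For $g(t)=(9t^2-195t+1156)/1156$,

$$(t+1)g(t)-1=\frac{t(3t-31)^2}{1156},\qquad\frac{1216}{289}-(t+4)g(t)=\frac{(15-t)(3t-4)^2}{1156}.$$

So $g$ touches the bounds in (4.3) alternately at $0$, $4/3$, $31/3$ and $15$.

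**Example 5.2.** For the same bounds, with $k=1$ and $s=2$, a worst-case problem is

$$A=Q=I_3,\quad B=\operatorname{diag}(1,1,2),\quad C=\operatorname{diag}(0,15,6),\quad p=0,\quad q=-(\sqrt3,\sqrt2,\sqrt5)^{\mathrm T}.$$

After the steps $\mathsf{AQQ}$, the space $\mathcal Y=\operatorname{span}\{q,Cq\}$ is the orthogonal complement of $(\sqrt3,\sqrt2,-\sqrt5)^{\mathrm T}$. The least relative error on it is $21/29=(\kappa_2-1)/(\kappa_2+1)$.

## 6. Conclusions

The second multiplier update of the MASSOR method is redundant for $C=0$ but useful for stabilized problems. Under the bounds (1.2), we found the optimal real parameters of the stationary method and the exact minimax error for every integer number of updates per solve with $A$. No linear-span method with the same numbers of solves, in any prescribed order, improves on equally spaced updates with Chebyshev acceleration. We have not treated inexact solves with $A$, or methods that choose the order of their solves from the data.

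## References

[1] N. I. Akhiezer, *Elements of the Theory of Elliptic Functions*, American Mathematical Society, Providence, 1990.

[2] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, Adv. Neural Inf. Process. Syst. 2015, 28.

[3] Z. Bai, B. N. Parlett and Z. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. 2005, 102, 1–38.

[4] Z. Bai and Z. Wang, *On parameterized inexact Uzawa methods for generalized saddle point problems*, Linear Algebra Appl. 2008, 428, 2900–2932.

[5] F. P. A. Beik, M. Benzi and S.-H. A. Chaparpordi, *On block diagonal and block triangular iterative schemes and preconditioners for stabilized saddle point problems*, J. Comput. Appl. Math. 2017, 326, 15–30.

[6] C. Carle, M. Hochbruck and A. Sturm, *On leapfrog-Chebyshev schemes*, SIAM J. Numer. Anal. 2020, 58, 2404–2433.

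[7] G. H. Golub and R. S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, I, II*, Numer. Math. 1961, 3, 147–168.

[8] G. H. Golub, X. Wu and J. Yuan, *SOR-like methods for augmented systems*, BIT Numer. Math. 2001, 41, 71–85.

[9] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math. 1979, 33, 181–193.

[10] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari, *Optimal gradient sliding and its application to distributed optimization under similarity*, arXiv:2205.15136.

[11] G. Lan and Y. Ouyang, *Accelerated gradient sliding for structured convex optimization*, arXiv:1609.04905.

[12] C. Li and C. Ma, *An accelerated symmetric SOR-like method for augmented systems*, Appl. Math. Comput. 2019, 341, 408–417.

[13] C. Li and C. Ma, *The modified ASSOR-like method for saddle point problems*, J. Appl. Anal. Comput. 2021, 11, 1718–1730.

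[14] M. A. Louka and N. M. Missirlis, *A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented linear systems*, Numer. Math. 2015, 131, 517–540.

[15] Z. Nehari, *Conformal Mapping*, McGraw-Hill, New York, 1952.

[16] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity 1992, 8, 153–175.

[17] Y. Notay, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl. 2019, 40, 122–146.

[18] D. Silvester and A. Wathen, *Fast iterative solution of stabilised Stokes systems. Part II: Using general block preconditioners*, SIAM J. Numer. Anal. 1994, 31, 1352–1367.

[19] H. Wang and Z. Huang, *On a new SSOR-like method with four parameters for the augmented systems*, East Asian J. Appl. Math. 2017, 7, 82–100.
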